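# A Multi-item Inventory Model with Shared Concave Production Costs: 88%-Effective Power-of-Two Policies and the Limit of Equal Lots

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study joint replenishment with constant demand rates and linear holding and backorder costs, when the cost of a production run depends jointly on the quantities made in it. This cost may be any nondecreasing, concave and submodular function with a positive major setup cost. We prove that some power-of-two policy is 88% effective relative to all dynamic policies. Such a policy can be found in polynomial time from values and supergradients of the cost function. No class of policies that gives each item a fixed lot size and cycle can guarantee more than $1-\frac12e^{-3/2}\approx 88.84\%$, even if the items share only one volume discount with one price break. For the continuous relaxation of the power-of-two problem, this constant is exact. For instantaneous production without shortages, and piecewise linear costs with a fixed number of shared inputs, we also give an efficient polynomial-time approximation scheme that uses unequal lots.

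**Keywords.** inventory, multi-item, concave production cost, volume discount, submodularity, power-of-two policy, worst-case analysis

## 1 Introduction

Most models of joint replenishment give every item one lot size and one cycle time. When the items interact only through setup costs, this restriction is known to be almost harmless. Call a policy $x$ *effective* if the optimal average cost is at least $x$ times its own. Power-of-two policies are 98% effective in the classical model [1, 2]. Federgruen and Zheng [3] showed that this remains true for every monotone submodular setup cost (see also [4]). More recently, Segev [5] obtained an efficient approximation scheme for optimal dynamic policies in the classical model. In all of these results, the joint cost depends on which items are made and not on how much of them is made.

Bayındır, Birbil and Frenk [6] brought concave production costs into the problem, and developed a method for optimizing over basic cycle policies. One of their motivations is that energy and raw materials are bought under volume discounts. Their model gives each item a separate cost function. However, items that are made together often use the same inputs, and the discount then applies to the whole run. This raises two questions. Are basic cycle policies still close to optimal, and can a provably good policy still be computed?

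Shared discounts have been studied within restricted policy classes at least since Chakravarty [7]. Worst-case results are available for a single item with discounts [8], and for the finite horizon problem with separate concave item costs [9]. We know of no earlier guarantee against all policies for the constant demand problem with a shared concave cost. Our results are as follows.

- ◇ For every nondecreasing, concave and submodular run cost with a positive major setup cost, some power-of-two policy is 88% effective. Finite production rates and backorders are allowed (Theorem 4.1). Given values and supergradients of the cost, the policy can be computed in polynomial time (Theorem 5.1).
- ◇ The 98% theorem fails under a single shared discount. No class of equal-lot policies has worst-case effectiveness above $1-\frac12e^{-3/2}=0.8884\ldots$, and this is the exact constant for the continuous relaxation (Theorem 4.2).
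- ◇ Unequal lots remove this barrier when production is instantaneous, shortages are forbidden, and the costs are piecewise linear with a fixed number of shared inputs. In that case there is an efficient approximation scheme (Theorem 5.2). This extends the existence of such a scheme from setup costs [5] to volume discounts.

The worst-case effectiveness of basic cycle policies is thus between 0.88 and 0.8885. We do not determine it more precisely.

Section 2 describes the model. Section 3 studies one item that is offered different prices at different runs. Section 4 reduces the multi-item problem to this case, using the representation of a concave cost by its affine majorants that is central to [6] and [9]. Section 5 contains the algorithms.

## 2 Environment

There are $n$ items. Item $i$ has demand rate $\lambda_i>0$, production rate $\mu_i\in(\lambda_i,\infty]$, unit holding cost rate $h_i>0$ and unit backorder cost rate $b_i\in(0,\infty]$. The value $b_i=\infty$ forbids shortages. As in [6], there is no shared capacity. Unlike [6], we take $h_i$ to be constant, so any carrying charge is applied to a fixed valuation of the item.

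A lot is measured by the length of demand that it covers: a lot of length $q_i$ contains $\lambda_iq_i$ units. A *run* $q\in\mathbb R^n_+$ starts the lots $q_1,\dots,q_n$ simultaneously and costs $C(q)$. Throughout the paper we assume the following.

1. $C$ is nondecreasing, $C(0)=0$, and $C(q)\ge A>0$ for $q\ne0$.
2. $C$ is concave on $\mathbb R^n_+$. It may jump at the boundary.
3. $C$ is submodular: $C(q\vee q')+C(q\wedge q')\le C(q)+C(q')$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Example 2.1** *Let $F$ be a monotone submodular set function that vanishes exactly at $\emptyset$. Let $w_r\in\mathbb R^n_+$, and let $c_r$ and $d_i$ be nondecreasing concave functions that vanish at zero. Then*

$$C(q)=F(\operatorname{supp}q)+\sum_{r=1}^m c_r(w_r\cdot q)+\sum_{i=1}^n d_i(q_i)$$

*satisfies the assumptions. The first term is the setup cost of [3]. It is concave because the support of a proper convex combination is the union of the supports. The last term is the production cost of [6], and the middle term describes $m$ shared inputs.*

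A *policy* consists of initial net inventories and a sequence of runs at distinct times, finitely many in each bounded interval. Its cost is the upper limit, as $H\to\infty$, of the cost incurred in $[0,H]$ divided by $H$. Let $z^*$ be the infimum over all policies.

In an *equal-lot policy*, item $i$ starts a lot of length $T_i$ every $T_i$ time units. The cycle times and phases are arbitrary, and lots that start together form one run. This class contains all basic cycle policies, including those with empty replenishment occasions. Let $z_E$ be its infimum cost. By [6, relation (3.2)] with zero carrying charge, the least holding and backorder cost rate for cycle time $T_i$ is $\eta_iT_i/2$, where

$$\eta_i:=\lambda_i\Big(1-\frac{\lambda_i}{\mu_i}\Big)\frac{h_ib_i}{h_i+b_i}.$$

Infinite parameters are interpreted as limits.

A *power-of-two policy* is an equal-lot policy in which all phases are zero, all ratios $T_i/T_j$ are integer powers of two, and the initial inventories are chosen optimally. Let $f_1<f_2<\cdots$ be the distinct values of $1/T_i$, and put $f_0=0$. Runs that contain exactly the items with $1/T_i\ge f_l$ occur at rate $f_l-f_{l-1}$. The cost of the policy is therefore

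$$Z(T):=\int_0^\infty C(q^T(s))\,ds+\sum_{i=1}^n\frac{\eta_iT_i}{2},\qquad q_i^T(s):=T_i\,\mathbf 1\{s\le 1/T_i\}.\tag{2.1}$$

Let $z_2$ be the infimum cost of power-of-two policies, so that $z^*\le z_E\le z_2$. Dropping the condition on the ratios gives the *continuous relaxation* $z_R:=\inf_{T>0}Z(T)$. For pure setup costs this is the familiar lower bound on $z^*$. We shall see that under shared discounts it can exceed $z^*$.

Our results involve the constants

$$g_0:=e^{-3/2},\qquad \gamma_0:=\frac1{1-g_0/2}=1.1255\ldots,\qquad \gamma_1:=1.1363<\frac1{0.88}.$$

## 3 Single Item Model with Varying Prices

In this section we consider one item and omit its subscript. All step functions are defined on $(0,\infty)$, are left continuous, and have finitely many steps. We use the convention $\infty\cdot0=0$.

A *price curve* is a nondecreasing step function $\omega$ with values in $[0,\infty]$ that is finite near zero and infinite for large arguments. It describes a schedule in which runs offering a price of at most $\omega(s)$ occur at rate at least $s$. For $p\ge0$, the set $\{s:\omega(s)<p\}$ is an interval $(0,N(p)]$, possibly empty. Define

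$$W(p):=\frac1\eta\int_0^pN(x)\,dx=\frac1\eta\int_0^\infty(p-\omega(s))^+ds,\qquad V(u):=\max\{p:W(p)\le u\}.\tag{3.1}$$

The function $W$ is convex and piecewise linear. It vanishes up to $\omega(0+)$ and then increases strictly to infinity. Hence $V$ is nonnegative, increasing, concave and piecewise linear on $[0,\infty)$, and for $u>0$,

$$V(u)>p\iff W(p)<u.\tag{3.2}$$

Finally, put

$$\Lambda:=\int_0^\infty(1-W(p))^+dp=\int_0^1V(u)\,du.$$

The first lemma shows that equal lots can attain the cost $V(1/2)$, while arbitrary lots cost at least $\Lambda$. The loss from equal lots is thus governed by the difference between the midpoint value of a concave function and its mean.

**Lemma 3.1**

*(i) For $u>0$, the number $f=N(V(u))$ is a breakpoint of $\omega$, and*

$$V(u)=\frac1f\Big(\eta u+\int_0^f\omega(s)\,ds\Big).$$

*(ii) If $q\ge0$ is a step function with bounded support and $\int q\ge1$, then $\int(\omega q+\eta q^2/2)\ge\Lambda$.*

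*Proof.* For (i), put $p=V(u)$. Since $W(p)=u>0$, we have $f>0$, and $f$ is a breakpoint by the definition of $N$. Relation (3.1) reads $\eta u=pf-\int_0^f\omega$.

For (ii), put $p=V(1)$. Pointwise we have

$$\omega q+\frac{\eta q^2}2\ge pq-\frac{((p-\omega)^+)^2}{2\eta}.$$

Integration over $s$ gives the lower bound $p-\int_0^pW(x)\,dx=\Lambda$. □

We shall compare randomized schedules with $\Lambda$ through the following form of Hardy's lemma.

**Lemma 3.2** *Let $\gamma\ge1$, and let $S:[0,\infty)\to[0,1]$ be measurable with*

$$\int_0^gS(u)\,du\le\gamma\int_0^g(1-u)^+du\qquad\text{for all }g>0.\tag{3.3}$$

*Then $\int_0^\infty S(W(p))\,dp\le\gamma\Lambda$ for every price curve.*

*Proof.* The substitution $p=V(u)$ turns the left side into $S(0)V(0)+\int S(u)V'(u)\,du$. In the same way, $\Lambda=V(0)+\int(1-u)^+V'(u)\,du$. Almost everywhere, $V'$ is a finite nonnegative combination of indicators of intervals $(0,g)$ with $g\le\infty$. Apply (3.3) to each of them. □

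The next distribution will be used to rescale time. It does not depend on the price curve, so it can serve all items at once.

**Lemma 3.3** *Let $Y$ have an atom of mass $\gamma_0g_0/2$ at $g_0$ and density $\gamma_0$ on $(g_0,1)$. Then $\mathbb E[1/(2Y)]=\gamma_0$, and $\mathbb E\,V(Y)\le\gamma_0\Lambda$ for every price curve.*

*Proof.* The total mass is $\gamma_0(1-g_0/2)=1$, and

$$\mathbb E\frac1{2Y}=\frac{\gamma_0}4+\frac{\gamma_0}2\ln\frac1{g_0}=\gamma_0.$$

The function $S(u)=\mathbb P(Y>u)$ equals $1$ for $u<g_0$ and $\gamma_0(1-u)^+$ for $u\ge g_0$. For $g\le g_0$ we have $g\le\gamma_0(g-g^2/2)$, with equality at $g_0$. Thus (3.3) holds with $\gamma=\gamma_0$. By (3.2), $\mathbb E\,V(Y)=\int S(W(p))\,dp$, and Lemma 3.2 applies. □

To obtain a power-of-two policy we must also move the breakpoints. We use a random logarithmic offset, as in Teo and Bertsimas [10], and analyze it together with the rescaling. For $\theta\in[0,1)$, $\alpha>0$ and a step function $\varphi$, define

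$$\varphi^{\theta,\alpha}(s):=\varphi(2^{k+\theta})\qquad\text{for }s\in(\alpha2^{k+\theta-1},\alpha2^{k+\theta}],\quad k\in\mathbb Z.\tag{3.4}$$

If $\omega$ is a price curve, then so is $\omega^{\theta,\alpha}$, and all its breakpoints have the form $\alpha2^{k+\theta}$. We denote the associated functions by $N^{\theta,\alpha}$, $W^{\theta,\alpha}$ and $V^{\theta,\alpha}$.

**Lemma 3.4** *Put $\kappa_1=1.2146$ and $\kappa_2=1.311$. Let $\theta$ be uniform on $[0,1)$, let $y$ be independent and uniform on $[(\kappa_1-1)/\kappa_2,\ \kappa_1/\kappa_2]$, and put $\alpha=(\ln2)/y$. For every integrable step function $K\ge0$ and every price curve,*

$$\mathbb E\int K^{\theta,\alpha}\le\gamma_1\int K\qquad\text{and}\qquad\mathbb E\,V^{\theta,\alpha}(1/2)\le\gamma_1\Lambda.$$

*Proof.* Summing over $k$ and averaging over $\theta$ gives

$$\mathbb E\int K^{\theta,\alpha}=\frac{\mathbb E\alpha}2\int_{\mathbb R}2^xK(2^x)\,dx=\mathbb E\Big[\frac1{2y}\Big]\int K.$$

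Here $\mathbb E[1/(2y)]=\frac{\kappa_2}2\ln\frac{\kappa_1}{\kappa_1-1}<1.13625$, which proves the first inequality.

For the second, let $\xi=(2\ln2)2^{-U}$, where $U$ is uniform on $[0,1)$. If $N(x)>0$, then $N^{\theta,\alpha}(x)$ is $\alpha$ times the largest number $2^{k+\theta}$ not exceeding $N(x)$. Hence

$$N^{\theta,\alpha}(x)=\frac{N(x)\,\xi_x}{2y},$$

where $\xi_x$ is a function of $\theta$ with the same distribution as $\xi$. If $N(x)=0$, then also $N^{\theta,\alpha}(x)=0$. By (3.2),

$$V^{\theta,\alpha}(1/2)>p\iff y>R_p:=\frac1\eta\int_0^pN(x)\xi_x\,dx.$$

When $W(p)>0$, the variable $R_p$ is the average of the variables $W(p)\xi_x$ under the probability density $N(x)/(\eta W(p))$ on $(0,p)$. Moreover, $\mathbb P(y>t)=\min\{1,(\kappa_1-\kappa_2t)^+\}$. Jensen's inequality for the convex function $t\mapsto(\kappa_1-\kappa_2t)^+$ now gives

$$\mathbb P(y>R_p)\le\min\{1,\mathbb E(\kappa_1-\kappa_2R_p)^+\}\le S(W(p)),$$

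where

$$S(u):=\min\{1,\mathbb E(\kappa_1-\kappa_2u\xi)^+\}.\tag{3.5}$$

The bound also holds when $W(p)=0$, since $S(0)=1$. We verify in Appendix A that this $S$ satisfies (3.3) with $\gamma=\gamma_1$. Integrating over $p$ and applying Lemma 3.2 completes the proof. □

## 4 Multi-item Joint Replenishment Problem

We first need a lower bound that covers policies with unequal lots. Put

$$G(q):=C(q)+\frac12\sum_{i=1}^n\eta_iq_i^2.$$

A *mix* is a finite list of runs $q^j$ and frequencies $x_j>0$ such that $\sum_jx_jq_i^j\ge1$ for every item. Its *value* is $\sum_jx_jG(q^j)$. Let $z_L$ be the infimum of these values. Relaxations of this kind, which retain the frequencies of replenishments and ignore their timing, appear in Adelman [11]. The following lemma is proved in Appendix B.

**Lemma 4.1** $z_L\le z^*$.

Next we separate the items. A *tariff system* consists of an integrable step function $K\ge0$ and price curves $\omega_1,\dots,\omega_n$ such that

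$$C(q)\le K(s)+\sum_{i=1}^n\omega_i(s)q_i\qquad\text{for all }s>0,\ q\in\mathbb R^n_+.\tag{4.1}$$

We write $N_i$, $W_i$, $V_i$ and $\Lambda_i$ for the quantities of Section 3 that belong to $\omega_i$ and $\eta_i$. In a tariff system, all items rank the runs in the same order of price. Submodularity allows us to arrange this at arbitrarily small cost.

**Lemma 4.2** *For every mix of value $z$ and every $\delta>0$, there is a tariff system with*

$$\int K+\sum_{i=1}^n\Lambda_i\le(1+\delta)^2z.$$

*Proof.* Sort the lots of each item separately. That is, let $q_i(\cdot)$ be the nonincreasing step function obtained by giving each value $q_i^j$ an interval of length $x_j$, and extend it by zero. This preserves the coverage of demand and the quadratic terms. We also have

$$\int C(q(s))\,ds\le\sum_jx_jC(q^j).\tag{4.2}$$

This is the rearrangement inequality for submodular functions [12, 13], and we recall its proof. View the mix as a measure on the finite grid generated by its coordinates. Among the measures on this grid with the same marginals and no larger integral of $C$, choose one that maximizes the integral of $(\sum_iq_i)^2$. Suppose that two incomparable points have positive mass. Moving equal masses from them to their maximum and minimum preserves the constraints and strictly increases this integral, which is impossible. The measure is therefore supported on a chain. A measure on a chain is obtained from its marginals by sorting, which proves (4.2).

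Let $q^{(1)}\ge\dots\ge q^{(J)}$ be the successive nonzero values of $q(\cdot)$. Multiply $q^{(j)}$ by $1+\delta/j$ and keep the same notation. Concavity and $C(0)=0$ give $C(tq)\le tC(q)$ for $t\ge1$. Thus $\int G(q(s))\,ds\le(1+\delta)^2z$. Moreover, each coordinate now decreases strictly in $j$ until it reaches zero.

The point $q^{(j)}$ lies in the relative interior of the face of $\mathbb R^n_+$ defined by its support. Let $\omega^{(j)}$ be a supergradient at $q^{(j)}$ of the restriction of $C$ to that face. Put $\omega_i^{(j)}=\infty$ outside the support, and let

$$K^{(j)}:=C(q^{(j)})-\omega^{(j)}\cdot q^{(j)}.$$

Then $C(q)\le K^{(j)}+\omega^{(j)}\cdot q$ for all $q$. Monotonicity of $C$ gives $\omega^{(j)}\ge0$, and taking $q=0$ gives $K^{(j)}\ge0$.

We claim that $\omega_i^{(j)}\le\omega_i^{(l)}$ for $j<l$. This is clear if $q_i^{(l)}=0$. Otherwise $t:=q_i^{(j)}-q_i^{(l)}>0$, and with $e_i$ the $i$th unit vector,

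$$t\,\omega_i^{(j)}\le C(q^{(j)})-C(q^{(j)}-te_i)\le C(q^{(l)}+te_i)-C(q^{(l)})\le t\,\omega_i^{(l)}.$$

The middle inequality is submodularity, since $q^{(j)}-te_i$ and $q^{(l)}+te_i$ have maximum $q^{(j)}$ and minimum $q^{(l)}$.

Use $(K^{(j)},\omega^{(j)})$ on the interval where $q(s)=q^{(j)}$. Where $q(s)=0$, use $K=0$ and infinite prices. This defines a tariff system for which (4.1) is an equality at $q=q(s)$. By Lemma 3.1(ii),

$$\int G(q(s))\,ds=\int K+\sum_i\int\Big(\omega_iq_i+\frac{\eta_iq_i^2}2\Big)\ge\int K+\sum_i\Lambda_i.\qquad\square$$

Conversely, every tariff system yields cycle times. Put

$$p_i:=V_i(1/2),\qquad T_i:=1/N_i(p_i).\tag{4.3}$$

Applying (4.1) to $q^T(s)$ and then using Lemma 3.1(i), we obtain

$$Z(T)\le\int K+\sum_iT_i\Big(\int_0^{1/T_i}\omega_i+\frac{\eta_i}2\Big)=\int K+\sum_ip_i.\tag{4.4}$$

We can now prove the main result.

**Theorem 4.1** *Under assumptions 1–3 of Section 2,*

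$$z_R\le\gamma_0z_L\le\gamma_0z^*\qquad\text{and}\qquad z_2\le\gamma_1z_L\le\gamma_1z^*.$$

*In particular, some power-of-two policy is 88% effective.*

*Proof.* Take a mix of value $z$ and the tariff system of Lemma 4.2.

Let $Y$ be as in Lemma 3.3. The functions $K(2Ys)$ and $\omega_i(2Ys)$ again form a tariff system. This change divides $\int K$ and each $W_i$ by $2Y$, so it replaces $V_i(1/2)$ by $V_i(Y)$. By (4.4) and Lemma 3.3,

$$z_R\le\mathbb E\Big[\frac1{2Y}\int K+\sum_iV_i(Y)\Big]\le\gamma_0(1+\delta)^2z.$$

The functions $K^{\theta,\alpha}$ and $\omega_i^{\theta,\alpha}$ also form a tariff system. For this system, Lemma 3.1(i) shows that each $1/T_i$ in (4.3) has the form $\alpha2^{k+\theta}$. Hence $T$ defines a power-of-two policy. By (4.4) and Lemma 3.4,

$$z_2\le\mathbb E\Big[\int K^{\theta,\alpha}+\sum_iV_i^{\theta,\alpha}(1/2)\Big]\le\gamma_1(1+\delta)^2z.\tag{4.5}$$

Let $\delta\downarrow0$, take the infimum over mixes, and apply Lemma 4.1. Finally, $G(q)\ge\sqrt{2A\eta_1}\,q_1$ shows that $z_L>0$. Since $\gamma_1<1/0.88$, the last assertion follows. □

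**Remark 4.1** *A power-of-two policy has no empty replenishment occasions when its shortest cycle is taken as the basic cycle. The guarantee therefore holds for basic cycle policies both with and without the correction factor discussed in [6].*

The next example shows why 98% cannot be reached. It rests on the familiar practice of buying ahead at a temporarily low price. Here the low price is created by the run of another item.

**Example 4.1** *Let $n=2$, $\lambda_i=1$, $\mu_i=b_i=\infty$, $h_1=1$ and $h_2=8$. For $q\neq0$, let $C(q)=A+\min\{2,6q_1+4q_2\}$. Start the run $(\sqrt2,1/2)$ every $\sqrt2$ time units, and meet the remaining demand for item 2 with small lots. As $A\downarrow0$, the cost can be brought arbitrarily close to $4+\sqrt2<5.42$. By relation (4.6) below, every equal-lot policy costs at least $6$.*

With more items, the same effect reaches the constant $\gamma_0$.

**Theorem 4.2** *For every $\epsilon>0$ there is an instance with $\mu_i=b_i=\infty$ and*

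$$C(q)=A+\min\{2,\ w\cdot q\}\qquad(q\ne0)$$

*for which $\min\{z_E,z_R\}\ge(\gamma_0-\epsilon)z^*$. Consequently, with infima taken over all instances of Section 2,*

$$0.88<\inf\frac{z^*}{z_2}\le\inf\frac{z^*}{z_E}\le1-\frac{e^{-3/2}}2=\inf\frac{z^*}{z_R}.$$

*Proof.* Let $\lambda_i=1$, so that $\eta_i=h_i$, and put $v(u):=\sum_i\min\{w_i,h_iu\}$. We first show that

$$\min\{z_E,z_R\}\ge\inf_{u>0}\Big\{\frac1u+v(u)\Big\}.\tag{4.6}$$

Call a run *large* if $w\cdot q\ge2$. Suppose that an equal-lot policy has $fH$ large runs in $[0,H]$. Item $i$ has $H/T_i+O(1)$ lots in this interval, and at most $fH$ of them are in large runs. Up to a term that vanishes as $H\to\infty$, the average cost is at least

$$2f+\sum_i\Big(\frac{h_iT_i}2+w_i(1-fT_i)^+\Big)\ge2f+\sum_i\min\Big\{w_i,\frac{h_i}{2f}\Big\}.$$

The inequality holds because each summand is affine in $T_i$ on $[0,1/f]$ and increasing afterwards. The same bound holds for $Z(T)$ with arbitrary $T$, if $f$ is the measure of $\{s:w\cdot q^T(s)\ge2\}$. Taking $u=1/(2f)$, or letting $u\to\infty$ when $f=0$, proves (4.6).

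Now put $t_i=\min\{1,w_i/h_i\}$. Start the run $(t_1,\dots,t_n)$ at every integer time. Meet the remaining demand for item $i$ in each unit interval by $M$ equal lots, each started when the stock runs out. This policy costs at most

$$2+\sum_i\Big(\frac{h_it_i^2}2+w_i(1-t_i)+\frac{h_i}{2M}\Big)+A(1+nM).$$

Choosing $M$ large and then $A$ small gives

$$\limsup_{A\downarrow0}z^*\le2+\int_0^1v(u)\,du.\tag{4.7}$$

It remains to choose $v$. Consider

$$\bar v(u):=\begin{cases}u/g_0^2,&0\le u\le g_0,\\ 2/g_0-1/u,&u\ge g_0.\end{cases}$$

This function is concave, increasing and bounded, and it vanishes at zero. It is therefore a uniform limit of concave piecewise linear interpolants that are eventually constant. Each interpolant has the form $\sum_i\min\{w_i,h_iu\}$, with one item for each breakpoint. Finally, $\inf_u\{1/u+\bar v(u)\}=2/g_0$, while

$$2+\int_0^1\bar v(u)\,du=\frac2{g_0}+\frac12+\ln g_0=\frac2{g_0}-1.$$

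The ratio of these numbers is $\gamma_0$. Relations (4.6) and (4.7) give the first assertion, and Theorem 4.1 gives the rest. □

## 5 Solution Procedures

Assume that the finite data, including $A$, are rational. The function $C$ is given by an oracle. At a rational point $q$, it returns $C(q)$ and a supergradient of $C$ on the face defined by the support of $q$. Its answers are rational numbers of polynomial size. Such an oracle is immediate in Example 2.1 when $F$ can be evaluated and the functions $c_r$ and $d_i$ are piecewise linear.

**Algorithm 5.1** Computing a power-of-two policy

1. Find a nearly optimal mix by linear programming.
2. Construct the tariff system of Lemma 4.2.
3. Try polynomially many transformations (3.4), and keep the one that minimizes $\int K+\sum_ip_i$.
4. Return the cycle times (4.3).

**Theorem 5.1** *In this oracle model, for every $\epsilon\in(0,1)$, Algorithm 5.1 can be implemented deterministically in time polynomial in the input size and $1/\epsilon$. It returns a power-of-two policy and a tariff system with*

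$$Z(T)\le\int K+\sum_ip_i\le(1+\epsilon)\gamma_1z^*.$$

*For $\epsilon=1/20000$, the policy is 88% effective.*

*Proof.* Let $\delta\le1/4$ be the reciprocal of an integer, and put $B=G(1,\dots,1)$. Take a mix of value at most $\min\{B,(1+\delta)z_L\}$. The total frequency of its nonzero runs is at most $B/A$. Hence lots of item $i$ shorter than $\delta A/B$ contribute at most $\delta$ to its coverage. Because of the quadratic terms, lots longer than $2B/(\delta\eta_i)$ also contribute at most $\delta$.

Replace all these lots by zero. Round the others down to numbers of the form $(\delta A/B)(1+\delta)^k$, and multiply the frequencies by $(1+\delta)/(1-2\delta)$. The result is a mix of value $(1+O(\delta))z_L$. Its runs belong to a known grid $\mathcal Q$, which is a product of $n$ chains of polynomial length.

Finding the best mix on $\mathcal Q$ is a linear program with dual

$$\max\Big\{\sum_i\zeta_i:\ \zeta\ge0,\ \ G(q)-\zeta\cdot q\ge0\text{ for all }q\in\mathcal Q\Big\}.$$

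We use two results from [14, Chapters 6 and 10]. First, a submodular function on a product of finite chains, viewed as a lattice of sets, can be minimized in oracle polynomial time. Second, a rational linear program with constraints of polynomial size and a polynomial separation algorithm can be solved in polynomial time, together with a dual optimum of polynomial support. Since $G(q)-\zeta\cdot q$ is submodular, the first result supplies the separation algorithm and the second supplies the mix. Step 2 needs only sorting and oracle calls.

For Step 3, note that the sequence $k\mapsto(K,\omega)(2^{k+\theta})$ changes only when some $2^{k+\theta}$ passes a breakpoint. There are thus polynomially many such sequences, and each occurs for a rational value of $2^\theta$. The transformed system depends only on this sequence and on $\beta=\alpha2^\theta$. In Lemma 3.4 we always have $\beta\in[1/2,9]$.

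Increasing $\beta$ by a factor of at most $1+\delta$ multiplies $\int K$ by that factor and does not increase any $p_i$. We may therefore restrict $\beta$ to a geometric grid of ratio $1+\delta$. The best candidate is within a factor $1+\delta$ of the expectation in (4.5), or below it. Each $p_i$ is found exactly by inverting a piecewise linear function. Choosing $\delta$ sufficiently small in proportion to $\epsilon$ completes the proof. □

By Theorem 4.2, an approximation scheme has to leave the class of equal-lot policies. Such a scheme exists when the number of shared inputs is fixed. The number of items and the number of price breaks may be arbitrary.

**Theorem 5.2** *Suppose that $\mu_i=b_i=\infty$ for all $i$, and that*

$$C(q)=\sum_{r=1}^mc_r(w_r\cdot q)+\sum_{i=1}^nd_i(q_i),\qquad w_r\in\mathbb Q^n_+.$$

*Suppose that each $c_r$ and $d_i$ vanishes at zero and is given on $(0,\infty)$ as the minimum of a list of affine functions with nonnegative rational coefficients. The major setup cost counts as one of the $m$ shared terms. For every $\epsilon\in(0,1)$, a compact description of a periodic policy of cost at most $(1+\epsilon)z^*$ can be computed in time $\chi(m,\epsilon)$ times a fixed polynomial in the input size, for some function $\chi$.*

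The proof is given in Appendix C. It uses a slowed-down copy of the policy of Theorem 5.1 as a reserve, which allows items with very different time scales to be scheduled independently. Our function $\chi$ is doubly exponential in a power of $1/\epsilon$, so this scheme is of theoretical interest only.

# APPENDIX

## A The Rounding Inequality

**Lemma A.1** *The function $S$ in (3.5) satisfies (3.3) with $\gamma=\gamma_1$.*

*Proof.* We have $\xi\le2\ln2$, $\mathbb E\xi=1$ and $\mathbb E[1/\xi]=1/(2\ln^22)$. Put

$$\Gamma(u)=\mathbb E(\kappa_1-\kappa_2u\xi)^+,\qquad u_0=\frac{\kappa_1-1}{\kappa_2}<0.164,\qquad u_1=\frac{\kappa_1}{2\kappa_2\ln2}\in(0.66,0.67).$$

The function $\Gamma$ is convex and nonincreasing, and it equals $\kappa_1-\kappa_2u$ on $[0,u_1]$. Thus $S=1$ on $[0,u_0]$ and $S=\Gamma$ afterwards. Also,

$$\Delta:=\int_0^{u_0}(\Gamma-1)=\frac{(\kappa_1-1)^2}{2\kappa_2}>0.01756.$$

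We must show that $\Psi(g):=\int_0^g\big(S(u)-\gamma_1(1-u)^+\big)du$ is never positive.

For $g\le u_0$, we have $\Psi(g)=g-\gamma_1(g-g^2/2)\le0$, because $2(1-1/\gamma_1)>0.23>u_0$.

For $u_0\le g\le u_1$,

$$\Psi(g)=(\kappa_1-\gamma_1)g-\frac{\kappa_2-\gamma_1}2g^2-\Delta\le\frac{(\kappa_1-\gamma_1)^2}{2(\kappa_2-\gamma_1)}-\Delta<0.01755-\Delta<0.$$

On $[u_1,1]$ the derivative $\Psi'$ is convex. It is negative at $u_1$, since $(\kappa_1-\gamma_1)/(\kappa_2-\gamma_1)<0.45<u_1$, and it is nonnegative on $[1,\infty)$. Hence $\Psi$ first decreases and is then nondecreasing on $[u_1,\infty)$. It remains only to check its limit:

$$\Psi(\infty)=\frac{\kappa_1^2}{2\kappa_2}\cdot\frac1{2\ln^22}-\Delta-\frac{\gamma_1}2<0.58554-0.01756-0.56815<0.\qquad\square$$

## B A Lower Bound for All Policies

*Proof of Lemma 4.1.* Take a policy of finite cost $z$, and fix $\delta>0$. For each item, match supply to demand in first-in, first-out order, beginning with any initial stock or backlog. A unit produced at time $t$ and demanded at time $t'$ incurs the cost $h_i(t'-t)^++b_i(t-t')^+$ between these two times.

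For all large $H$, the demand of $(0,H]$ is supplied by time $(1+\delta)H$. Otherwise some item would have a backlog of at least $\lambda_i(t-H)$ at every $t\in[H,(1+\delta)H]$. This would cost a positive multiple of $H^2$, contradicting $z<\infty$.

Trim every lot to the units that are matched to demand in $(0,H]$. The run costs do not increase. The trimmed lots of each item have total length at least $H-H_0$, where $H_0$ depends only on the initial stocks.

Consider a trimmed lot of length $q_i$, and index its units by $x\in[0,\lambda_iq_i]$ in order of production. The production time increases at rate $1/\mu_i$ in $x$. The demand time increases at rate at least $1/\lambda_i$, even if other lots overlap this one. Thus $t'-t$ increases at rate at least $\rho=1/\lambda_i-1/\mu_i$. Let $x_0$ be the point where it changes sign, or the appropriate endpoint if it does not. The holding and backorder cost of the lot is at least

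$$\frac\rho2\Big(b_ix_0^2+h_i(\lambda_iq_i-x_0)^2\Big)\ge\frac\rho2\,\frac{h_ib_i}{h_i+b_i}(\lambda_iq_i)^2=\frac{\eta_iq_i^2}2.$$

If $b_i=\infty$, then $x_0=0$ and the same bound holds.

The sum of $G$ over the trimmed runs is therefore at most the cost of the policy in $[0,(1+\delta)H]$. Giving each trimmed run the frequency $1/(H-H_0)$ produces a mix. Letting $H\to\infty$ yields $z_L\le(1+\delta)z$, and the lemma follows. □

## C The Approximation Scheme

*Proof of Theorem 5.2.* Here $\eta_i=\lambda_ih_i$. We regard demand as a continuum of instants. The *age* of an instant is the time since the run that supplies it. Its holding cost, per unit length of demand, is $\eta_i$ times its age. Let $\delta$ be the largest power of $1/2$ with $\delta\le\min\{1/4,\ 1/(2m),\ \epsilon/27\}$.

**The reserve.** By Theorem 5.1 we can compute a tariff system and a power-of-two policy $T$ with

$$\int K+\sum_ip_i\le2z^*.\tag{C.1}$$

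Choose the time unit so that all $T_i$ are powers of two. By (4.3) and Lemma 3.1(i), we have $\eta_iT_i\le2p_i$, and $\omega_i(s)<p_i$ for $s\le1/T_i$.

Provide *reserve runs* in which item $i$ may take part at all multiples of $T_i/\delta$. With $f_l$ as in Section 2, the runs open to exactly the items with $1/T_i\ge f_l$ occur at rate $\delta(f_l-f_{l-1})$. Bound their cost by (4.1), at a point $s\in(f_{l-1},f_l]$ that minimizes $K(s)$. The fixed charges then total at most $\delta\int K$ per unit time. Any demand for item $i$ can be supplied by its latest reserve run, at a price and holding cost per unit length of at most

$$p_i+\eta_iT_i/\delta\le\pi_i:=3p_i/\delta.$$

**Blocks.** We use the shifting technique of Hochbaum and Maass [15]. Put $M=\delta^{-6}$ and $D=\delta^{-2}$. Item $i$ has class $k$ if $M^k\le p_i/\eta_i<M^{k+1}$. Choose the residue of $k$ modulo $D$ whose items have the least total $p_i$, and supply these items entirely from the reserve. This costs at most $3\delta\sum_ip_i$ per unit time.

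The other items form at most $n$ *blocks*, each consisting of $D-1$ consecutive classes. The items of a block satisfy $\tau\le p_i/\eta_i<\tau M^{D-1}$, where $\tau$ is a power of $M$. The values of $\tau$ for different blocks differ by factors of at least $M^D$. For a block, define

$$\ell=\delta\tau,\qquad L=\delta^{-2}\tau M^{D-1},\qquad P=\delta^{-2}L.$$

The integer $\nu=P/\ell$ depends only on $\delta$. For each item of the block,

$$\eta_i\ell\le\delta p_i\qquad\text{and}\qquad\eta_iL\ge\pi_i.\tag{C.2}$$

Every higher block has $\ell'\ge\delta^{-3}L$, and these lengths grow geometrically. Hence

$$\sum_{\text{higher blocks}}\frac m{\ell'}\le\frac{2m\delta^3}L\le\frac{\delta^2}L.\tag{C.3}$$

**The block problem.** Divide $[0,P)$ into $\nu$ cells of length $\ell$. At the start of each cell, select at most one affine piece of each $c_r$ and pay its intercept. Each item $i$ of the block then assigns each cell of its demand in one of two ways.

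- It assigns the cell to the reserve and pays $\ell\pi_i$.
- It assigns the cell to the start of the same or an earlier cell, at which a piece has been selected for every $r$ with $w_{ri}>0$. It pays $\ell(\sum_rw_{ri}\sigma_r+\eta_it)$. Here $\sigma_r$ are the selected slopes, and $t$ is the time from that start to the end of the demand cell.

At each cell start, item $i$ also pays $d_i$ of the total length that it has assigned there. Let $\mathrm{OPT}_{\mathcal B}$ be the minimum cost for block $\mathcal B$. We claim that

$$\sum_{\mathcal B}\frac{\mathrm{OPT}_{\mathcal B}}{P_{\mathcal B}}\le z^*+8\delta\sum_ip_i.\tag{C.4}$$

Take any policy, with first-in, first-out supply. For every run and every function $c_r$ or $d_i$ with a positive argument in that run, record an active affine piece. Call it an *offer*. The cost of the policy consists of the intercepts of its offers, the prices paid on its lots, and its holding costs.

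Extend the cells of each block over the whole time axis, and process the blocks in decreasing order of $\tau$. In each cell, and for each $c_r$, the block claims an offer of least slope among those not yet claimed, if there is one. It does the same for the functions $d_i$ of its own items. It moves all claimed offers to the start of the cell. No intercept is paid twice.

Send a demand instant of an item in the block to the reserve in each of the following cases.

1. It was supplied from initial stock. The total cost of these instants is bounded.
2. Its age exceeded $L$. By (C.2), its cost does not increase.
3. Its age was at most $L$, and its run lost an offer to a higher block. By (C.3), such runs occur at rate at most $\delta^2/L$. Each accounts for demand of length at most $L$ for this item, so the fraction affected is at most $\delta^2$.
4. It lies in the first $L$ time units of a period $[jP,(j+1)P)$. The fraction affected is $\delta^2$.

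The last two cases add at most $2\delta^2\pi_i=6\delta p_i$ per unit time.

Supply every other instant from the start of the cell that contains its original run. This start lies in the same period as the instant. All required offers are available there, with slopes no greater than before. Measuring age up to the end of the demand cell increases the original age by at most $2\ell$. By (C.2), this adds at most $2\delta p_i$ per unit time.

For a given item, all instants of a cell now have the same options at the same costs. Assign the whole cell to its cheapest option. Replacing each item-specific offer by the function $d_i$ does not increase the cost. Each period thus yields a feasible solution of the block problem. Sum over $[0,H)$, where $H$ is a common multiple of the periods, divide by $H$, and let $H\to\infty$. This proves (C.4).

**Solving a block problem.** Guess the largest intercept $K_{\max}$ among the shared pieces in an optimal solution, taking zero if none is selected. Discard pieces with larger intercepts. Group the remaining pieces of each $c_r$ by rounding their intercepts up to multiples of $\delta K_{\max}/(m\nu)$. If $K_{\max}=0$, there is just one group. Keep a piece of least slope from each group.

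At most $m\nu$ shared pieces are selected, so this restriction costs at most $\delta K_{\max}\le\delta\,\mathrm{OPT}_{\mathcal B}$. It leaves at most $(m\nu/\delta+2)^{m\nu}$ selections. For a fixed selection the items are independent, and each has at most $(\nu+1)^\nu$ assignments. Enumeration therefore finds a $(1+\delta)$-approximate solution within the stated time bound.

**The final policy.** Repeat each block solution with its period, and produce the remaining demand in the reserve runs. Merge coinciding runs. This does not increase the cost, because each $c_r$ and $d_i$ is subadditive. All periods are powers of two, so the policy is periodic. It is described by the block solutions and the numbers $T_i/\delta$. Each reserve lot is the length of a periodic union of cells within a given interval, and can be computed directly from this description.

By (C.1) and (C.4), the cost of the policy is at most

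$$\delta\int K+3\delta\sum_ip_i+(1+\delta)\Big(z^*+8\delta\sum_ip_i\Big)\le(1+27\delta)z^*\le(1+\epsilon)z^*.\qquad\square$$

## References

[1] Roundy, R. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31:1416–1430, 1985.

[2] Jackson, P., Maxwell, W. and J. Muckstadt. The joint replenishment problem with a powers-of-two restriction. *IIE Transactions*, 17:25–32, 1985.

[3] Federgruen, A. and Y.-S. Zheng. The joint replenishment problem with general joint cost structures. *Operations Research*, 40:384–403, 1992.

[4] Federgruen, A., Queyranne, M. and Y.-S. Zheng. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Mathematics of Operations Research*, 17:951–963, 1992.

[5] Segev, D. Near-optimal dynamic policies for joint replenishment in continuous/discrete time. arXiv:2506.18491, 2025.

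[6] Bayındır, Z.P., Birbil, Ş.İ. and J.B.G. Frenk. A multi-item inventory model with joint setup and concave production costs. ERIM Report ERS-2004-044-LIS, Erasmus University Rotterdam, 2004.

[7] Chakravarty, A.K. Joint inventory replenishments with group discounts based on invoice value. *Management Science*, 30:1105–1112, 1984.

[8] Lu, L. and Y. Qiu. Worst-case performance of a power-of-two policy for the quantity discount model. *Journal of the Operational Research Society*, 45:1206–1210, 1994.

[9] Magnanti, T.L. and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

[10] Teo, C.-P. and D. Bertsimas. Multistage lot sizing problems via randomized rounding. *Operations Research*, 49:599–608, 2001.

[11] Adelman, D. Price-directed replenishment of subsets: methodology and its application to inventory routing. *Manufacturing & Service Operations Management*, 5:348–371, 2003.

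[12] Lorentz, G.G. An inequality for rearrangements. *American Mathematical Monthly*, 60:176–179, 1953.

[13] Bach, F. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[14] Grötschel, M., Lovász, L. and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[15] Hochbaum, D.S. and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.
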